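# Cycling Costs Width: The Sharp Overparameterization of Mini-batch Gram-Gauss-Newton

Claude

*Autonomous unpublished manuscript*

## Abstract

The mini-batch Gram-Gauss-Newton (GGN) method of Cai et al. (2019) visits $k$ batches cyclically and solves the linearized regression problem on each. Its convergence theorem requires a two-layer network of width at least $n^{18}/\lambda^{16}$, where $n$ is the sample size and $\lambda$ is the least eigenvalue of the neural tangent kernel (NTK). We show that for large $k$ and polynomially small $\lambda$, the worst-case requirement is $k^2n^2/\lambda^2$, up to one logarithm. For the lower bound, we construct Gaussian-initialized networks of width $\Omega(k^2n^2/\lambda^2)$ on which the method *never converges*, although the Gram matrix stays within one percent of its initial value forever. The upper bound holds for every batch size and needs no diagonalizability assumption. With batch size one, cyclic sampling fails on our example at width of order $n^4/\lambda^2$, while random sampling succeeds at width of order $n^2/\lambda^2$.

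## 1 Introduction

Second-order methods become affordable for neural networks when their linear algebra is confined to a mini-batch. The GGN method of Cai et al. [1] inverts only the Gram matrix of the current batch. They prove that cycling through the batches drives the loss of a wide two-layer network to zero. Their width requirement grows from $n^4/\lambda^4$ for the full batch to $\mu^2n^{18}/\lambda^{16}$ for mini-batches. Here $\mu$ is the eigenvector condition number of a Gauss-Seidel iteration matrix, which is assumed diagonalizable.

It is tempting to attribute all of this growth to the proof. In NTK theory, width serves to keep the Gram matrix nearly constant. Gauss-Seidel converges for every constant positive definite matrix, however it is divided into blocks. This suggests the following question:

*Does cycling through mini-batches really require a wider network than using the full batch?*

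We show that it does, and that the price is quadratic in the number of batches. Width $O(k^2n^2\lambda^{-2}\log(2n/\lambda))$ always suffices, while at width $ck^2n^2/\lambda^2$ the mean squared error can stay above a constant forever.

In the failing example the Gram matrix remains positive definite and almost constant. Cyclic updates make the residual rotate, losing only an $O(1/k)$ fraction of its energy per turn. A small population of neurons synchronizes with this rotation and modulates the Gram matrix just enough to return the lost energy.

### 1.1 Related Works

Theorem 2 of [1] is the closest result, and we know of no published improvement of its width or lower bound specific to this algorithm. Zhang, Martens and Grosse [2] treat full-batch natural gradient descent. Riedl, Spiliopoulos and Sirignano [3] study Newton's method in the wide limit. Cayci [4] analyzes a different stochastic Gauss-Newton method, with independent batches, projection and an accumulated preconditioner, up to a width-dependent error. For gradient descent, the argument of Oymak and Soltanolkotabi [5] gives width $O(n^2/\lambda^2)$ in our setting.

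For linear models, mini-batch GGN is the block Kaczmarz method, which always converges on consistent systems. Sun and Ye [6] showed that cyclic order can be $n^2$ times *slower* than random order; see Yu and Diakonikolas [7] for recent tight rates. We borrow from [6] the idea of nearly parallel rows. Our rate in Theorem 1 has the familiar linear-case form, and the new part is the width at which it holds.

Products of projections are Ritt operators, meaning that their displacement in the $p$-th cycle is $O(1/p)$; see Badea and Seifert [8]. Our upper bound uses a quantitative nonlinear analogue. The lower bound uses classical averaging [9]. Self-sustained oscillations with amplitudes selected by Bessel functions are also known in physics [10].

## 2 Neural Tangent Kernel and the Mini-batch Gram-Gauss-Newton Method

**Neural network structure.** As in [1], let

$$f(w,x)=\frac1{\sqrt M}\sum_{j=1}^M a_j\,\sigma(w_j\cdot x).$$

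The signs $a_j$ are uniform on $\{\pm1\}$ and fixed. The weights $w_j$ are initialized from $\mathcal N(0,I_d)$ and trained. All these variables are independent. We normalize the assumptions of [1] by calling an instance *admissible* if

$$\|x_i\|\le1,\quad |y_i|\le1,\quad |\sigma(0)|\le1,\quad |\sigma'|\le1,\quad \sigma'\text{ is 1-Lipschitz}.$$

Let $r(w)=(f(w,x_i)-y_i)_{i\le n}$ be the residual, $J$ its Jacobian and $G=JJ^\top$ the Gram matrix. The NTK matrix $K$ is the expectation of $G$ at initialization.

**Assumption 1 (Least Eigenvalue).** $\lambda_{\min}(K)\ge\lambda>0$.

We write $\kappa=n/\lambda$. Since $K_{ii}\le1$, we have $\kappa\ge n$.

**The algorithm.** Divide the $n=bk$ samples into $k$ consecutive batches of size $b$ and visit them cyclically. With $J_t$ and $r_t$ the Jacobian and residual of the current batch at the iterate $w^t$, the update is

$$w^{t+1}=w^t+s_t,\qquad s_t=J_t^\top\alpha_t,\qquad \alpha_t=-(J_tJ_t^\top)^{-1}r_t. \tag{1}$$

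An epoch consists of $k$ steps.

## 3 The Width Needed by Mini-batch GGN

### 3.1 Convergence and Non-convergence for Overparameterized Networks

**Theorem 1 (Sufficient Width).** *Consider an admissible instance satisfying Assumption 1, and let $0<\delta\le1/2$. There is an absolute constant $C$ such that if*

$$M\ge C\,\frac{k^2n^2}{\lambda^2}\,\log\frac{2n}{\lambda}\,\log\frac2\delta,$$

*then with probability at least $1-\delta$:*

1. *$\lambda_{\min}(G(w^t))\ge\lambda/4$ at every step.*
2. *After $p$ epochs, $\|r(w^{pk})\|\le4\sqrt\kappa\,\|r(w^0)\|\,2^{-\lfloor p/p_*\rfloor}$, where $p_*=\lceil44k\kappa\rceil$.*

Our main result shows that only the logarithmic factors in this width can be improved.

**Theorem 2 (Necessary Width).** *There are absolute constants $c_0,C_0,k_0>0$ with the following property. Let $n=bk$, where $k\ge k_0$ is a multiple of 3, and let $0<\lambda\le n^{-C_0}$. There exist an admissible activation and inputs satisfying Assumption 1 such that the following holds for every width*

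$$\Big(\frac n\lambda\Big)^{3/2}\le M\le M_*:=c_0\,\frac{k^2n^2}{\lambda^2}.$$

*Give the first third of the samples the label $-\sqrt{M/M_*}$ and the others the label $0$. With probability at least $0.99$, at every step $t\ge0$:*

1. *$\lambda_{\min}(G(w^t))\ge\lambda$ and $0.99\,G(w^0)\preceq G(w^t)\preceq1.01\,G(w^0)$.*
2. *$\|r(w^t)\|\ge\|y\|/5$.*

At $M=\lfloor M_*\rfloor$, the mean squared error therefore stays above an absolute constant.

**Proof sketch for Theorems 1 and 2.** A step of (1) behaves like an orthogonal projection, up to an expansion factor $1+\|\alpha_t\|_1/\sqrt M$. For Theorem 1 we therefore bound $\sum_t\|\alpha_t\|_1$. The sum over one epoch is $O(\sqrt\kappa)$ times the *net* displacement in that epoch. Comparing the trajectory with its own shift by one epoch bounds the total net displacement by $O(kD\sqrt{\log2\kappa})$, where $D=O(\sqrt\kappa)$ is the distance to a solution.

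For Theorem 2, all but two directions of the residual relax quickly. The remaining two rotate with relative damping $O(1/k)$. The activation is linear except in the Gaussian tails, where it carries a fine ripple. Tail neurons slide back and forth across the ripple and lock to a common phase. They then change the energy in proportion to the Bessel function $\mathcal J_2(A)$, where $A$ is the normalized amplitude. Since $\mathcal J_2$ changes from positive to negative near $5.14$, the amplitude is trapped away from zero. The complete proofs are in Appendices B and C.

### 3.2 The Role of the Cyclic Order

Theorem 1 with $k=1$ shows that full-batch GGN fits the same data at width $O(\kappa^2\log\kappa)$. Random sampling also removes the obstruction.

**Proposition 3 (Random Order).** *Consider an admissible instance satisfying Assumption 1 and $\max_iK_{ii}\le10\min_iK_{ii}$. Let $b=1$, and draw the sample at each step independently and uniformly. If $M\ge Cn^2/\lambda^2$, then $r(w^t)\to0$ with probability at least $0.99$.*

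The instance of Theorem 2 satisfies this hypothesis. Thus the factor $n^2$ that separates cyclic from random order in running time [6] also separates them in required width.

Moderate damping does not help. Algorithm 1 of [1] replaces $J_tJ_t^\top$ by $\beta_1J_tJ_t^\top+\beta_2I$. Let $h^2=\Theta(1/\log\kappa)$ be the scale defined in Appendix C. Theorem 2 remains true for $1\le\beta_1\le4$ and $0\le\beta_2\le h^2b$. It also holds for $(\beta_1,\beta_2)=(0,h^2b)$. This last case is cyclic SGD with step size essentially the inverse of the largest batch Gram eigenvalue. Appendix D proves these statements.

## 4 Conclusion and Discussions

Under the assumptions of [1], the worst-case width for cyclic mini-batch GGN is $k^2n^2/\lambda^2$ up to a logarithm. Keeping the Gram matrix within one percent of its initial value does not ensure convergence.

Two limitations remain besides the logarithm. The lower bound assumes large $k$ and polynomially small $\lambda$. Its activation also depends on $(n,k,\lambda)$, although its Lipschitz and smoothness constants are at most one. It therefore constrains every theorem that uses only those constants, as [1] does, but leaves open the threshold for a particular activation such as $\tanh$.

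## A Preparations for the Proofs

**Notations.** Unmarked norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants. Put $L=M^{-1/2}$, $m_t=L\|\alpha_t\|_1$ and $\mathcal Z=\{w:r(w)=0\}$. Admissibility implies that each gradient $\nabla_wf(w,x_i)$ has norm at most 1 and is $L$-Lipschitz.

**Lemma 1 (Initialization and Distance to a Solution).** *If $M\ge8\kappa\log(2n/\delta)$, then with probability at least $1-\delta$:*

*(a) $\|r(w^0)\|^2\le Cn\log(2/\delta)$.*

*(b) $\lambda_{\min}(G)\ge\lambda/4$ on the ball $\mathcal B$ of radius $1/(5L\sqrt\kappa)$ about $w^0$.*

*(c) $\operatorname{dist}(w,\mathcal Z)\le2\|r(w)\|/\sqrt\lambda$ whenever the ball of that radius about $w$ lies in $\mathcal B$.*

*Proof.* (a) Each initial output is a normalized sum of independent symmetric sub-Gaussian variables. Its square has sub-exponential norm $O(1)$, and hence so does $\|r(w^0)\|^2/n$.

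(b) The matrix Chernoff bound [11] concerns sums of independent positive semidefinite $n\times n$ matrices of norm at most $R$. If the expected sum is at least $\lambda I$, the sum is at least $\lambda I/2$ except with probability $ne^{-\lambda/(8R)}$. Apply it to $G(w^0)$ with $R=n/M$. On $\mathcal B$, the Jacobian changes by at most $\sqrt\lambda/5$, and $1/\sqrt2-1/5>1/2$.

(c) Starting at $w$, follow $\dot v=-J(v)^\top G(v)^{-1}r(w)$ for unit time. The speed is at most $2\|r(w)\|/\sqrt\lambda$, and the residual decreases linearly to zero. ∎

**Lemma 2 (One Step).** *If $w^t\in\mathcal B$ and $w^*\in\mathcal Z$, then*

$$m_t\le\nu_t:=2L\sqrt{\kappa/k}\,\|s_t\|,\qquad \|w^{t+1}-w^*\|^2+\|s_t\|^2\le(1+m_t)\|w^t-w^*\|^2.$$

*Proof.* The first bound follows from $\|s_t\|\ge\sqrt\lambda\|\alpha_t\|/2$. Since $J_ts_t=-r_t$, the left side of the second equals

$$\|w^t-w^*\|^2+2\alpha_t^\top\big(J_t(w^t-w^*)-r_t\big).$$

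Each entry of the last bracket has absolute value at most $L\|w^t-w^*\|^2/2$. ∎

We will use two consequences. Start at distance $D$ from $w^*$, with $L\sqrt\kappa D$ sufficiently small. As long as the iterates are in $\mathcal B$ and $\sum_{t'<t}m_{t'}\le1$,

$$\|w^t-w^*\|^2+\sum_{t'<t}\|s_{t'}\|^2\le eD^2. \tag{2}$$

For the next step, Lemma 2 gives $\|s_t\|^2\le4D^2(1+\nu_t)$. Hence

$$\|s_t\|\le3D,\qquad m_t\le\nu_t\le6L\sqrt{\kappa/k}\,D. \tag{3}$$

## B Proof of Theorem 1

**Proof idea.** We show that the distance to $\mathcal Z$ halves within $p_*$ epochs, and then restart the argument.

**Formal proof.** By Lemma 1, $D_0:=\operatorname{dist}(w^0,\mathcal Z)\le2\|r(w^0)\|/\sqrt\lambda$. The width assumption gives

$$Lk\sqrt{\kappa\log2\kappa}\;D_0\le c \tag{4}$$

for as small a constant $c$ as we wish. In particular, $\mathcal B$ contains the ball of radius $10D_0$ about $w^0$.

Consider a phase that begins at an epoch boundary, at distance $D\le D_0$ from a nearest solution $w^*$. Count time from its beginning. We claim that $\sum_{t<p_*k}m_t<1/2$.

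Suppose instead that $p_1\le p_*$ is the first index with $\sum_{t<p_1k}m_t\ge1/2$. By (3) and (4), each step adds at most $1/(10k)$. Thus (2) and (3) hold through step $(p_1+2)k$. Define

$$\Delta_t=w^{t+k}-w^t,\qquad e_t=\Delta_{t+1}-\Delta_t=s_{t+k}-s_t,\qquad v_p=\|\Delta_{pk}\|.$$

Let $S_p^2$ and $E_p^2$ be the sums of $\|s_t\|^2$ and $\|e_t\|^2$ over epoch $p$.

*Step 1: the displacement is almost monotone.* Drop the index $t$, and use primes for step $t+k$, which has the same batch. From $Js=-r$ and $J's'=-r'$,

$$J'\Delta_{t+1}=(J'\Delta-r'+r)+(J-J')s,\qquad J\Delta_{t+1}=(J\Delta-r'+r)+(J-J')s'. \tag{5}$$

In each identity, the entries of the first bracket are at most $L\|\Delta\|^2/2$ in absolute value. The rows of $J-J'$ have norm at most $L\|\Delta\|$.

Next, $e_t=J'^\top(\alpha'-\alpha)+(J'-J)^\top\alpha$, and the last term has norm at most $m\|\Delta\|$. This gives two bounds:

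$$L\|\alpha'-\alpha\|_1\le m+m',\qquad \|\alpha'-\alpha\|_1\le2\sqrt{\kappa/k}\,(\|e_t\|+m\|\Delta\|).$$

Apply them to the two terms of the first identity in (5), respectively:

$$\langle e_t,\Delta_{t+1}\rangle\le\tfrac12(m+m')\|\Delta\|^2+\nu\|\Delta\|(\|e_t\|+m\|\Delta\|)+m\|\Delta\|(\|\Delta\|+\|e_t\|).$$

We have $\|\Delta_{t+1}\|^2=\|\Delta\|^2-\|e_t\|^2+2\langle e_t,\Delta_{t+1}\rangle$ and $m\le\nu\le1$. Young's inequality therefore gives

$$\|\Delta_{t+1}\|^2+\tfrac12\|e_t\|^2\le\big(1+C(m+m'+\nu^2)\big)\|\Delta_t\|^2.$$

By (2) and (4), $\sum\nu_t^2\le1$. Consequently,

$$v_{p'}^2+\sum_{p\le q<p'}E_q^2\le Cv_p^2\qquad(p\le p'\le p_1), \tag{6}$$

and $\|\Delta_t\|\le Cv_p$ throughout epoch $p$.

*Step 2: the displacement controls the coefficients.* Stack the coefficients of epoch $p$ into $\alpha^{(p)}\in\mathbb R^n$. All iterates are within $4D$ of one another, so

$$v_p\ge\|J(w^{pk})^\top\alpha^{(p)}\|-4LD\|\alpha^{(p)}\|_1\ge\frac{\|\alpha^{(p)}\|_1}{4\sqrt\kappa}. \tag{7}$$

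*Step 3: the total displacement is small.* Summing over the steps of epoch $p$,

$$v_p^2=\sum_t\alpha_t^\top J_t\Delta_{t+1}+\sum_t\langle s_t,\Delta_{pk}-\Delta_{t+1}\rangle.$$

By (5) and (7), the first sum is at most $CLDv_p\|\alpha^{(p)}\|_1\le v_p^2/2$. The second is at most $(\sum\|s_t\|)(\sum\|e_t\|)\le kS_pE_p$. Hence $v_p^2\le2kS_pE_p$.

Put $V_j=2^jv_{2^j}$ for $2^j\le p_1$. For $2^{j+1}\le p_1$, put $R_j^2=\sum_{2^j\le p<2^{j+1}}S_p^2$. Sum the last inequality over this range of $p$. Cauchy-Schwarz and (6) give $2^jv_{2^{j+1}}^2\le CkR_jv_{2^j}$, so

$$V_{j+1}^2\le CkR_jV_j\le\tfrac12V_j^2+Ck^2R_j^2.$$

Since $V_0\le4D$ and $\sum R_j^2\le eD^2$, we get $\sum V_j^2\le Ck^2D^2$. There are $O(\log2\kappa)$ indices $j$. By (6),

$$\sum_{p<p_1}v_p\le v_0+C\sum_jV_j\le CkD\sqrt{\log2\kappa}.$$

Together with (7) and (4), this gives $\sum_{t<p_1k}m_t<1/2$. The contradiction proves the claim.

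*Step 4: the distance halves.* Inequality (2) now holds for $p_*$ epochs, so some $p<p_*$ has $S_p^2\le eD^2/p_*$. When a sample is visited at step $t$, its residual is at most $\|s_t\|$ in absolute value. Each residual is 1-Lipschitz, so $|r_i(w^{pk})|\le\sqrt kS_p$ for all $i$. Lemma 1(c) yields

$$\operatorname{dist}(w^{pk},\mathcal Z)^2\le4ek\kappa D^2/p_*\le D^2/4.$$

Start the next phase there. Each phase stays within $3D$ of its starting point. All iterates therefore stay within $6D_0$ of the initialization, which justifies every use of $\mathcal B$. During a phase, $\|r\|\le2\sqrt nD$. Both conclusions follow. ∎

## C Proof of Theorem 2

### C.1 The Instance

**Parameters.** Let $\omega$ be a sufficiently small absolute constant, and assume $k\ge\omega^{-5}$. Let $\Psi$ be the standard Gaussian upper tail. Define $T$ by $\Psi(T)=1536T^2/\kappa$, so that $T^2\sim2\log\kappa$. Set

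$$\theta=\omega^2,\qquad u=\frac1{\omega\theta k}\le\theta,\qquad \varepsilon^2=\frac{\Psi(T)}\theta,\qquad \gamma=(nT)^{-3},$$

$$\ell=\frac\omega T,\qquad \eta=u\ell,\qquad h=\frac\ell4,\qquad Y=\varepsilon^2\eta\sqrt M.$$

Then $h^2\varepsilon^2=96/\kappa$, $\eta\ge1/(nT)$ and $M\ge\varepsilon^{-3}$. With $c_0=(\omega^3/1920)^2$, we have $5hY=\sqrt{M/M_*}\le1$.

Constants in $O(\cdot)$ are absolute and **independent of $\omega$**. The notation $O^*(\cdot)$ also hides a fixed power of $nT$. We choose $C_0$ last. It makes $T$ large, and makes $O^*(\varepsilon^{1/4})$ smaller than each of the finitely many powers of $1/(nT)$ needed below.

**Activation.** Let $\phi(0)=0$ and

$$\phi'(z)=\begin{cases}1,&|z|\le T-\ell,\\ 1+u\cos(z/\eta),&T\le z\le T+2,\\ 2,&-T-2\le z\le-T,\\ 0,&|z|\ge T+3,\end{cases}$$

with linear interpolation on the four gaps. Then $0\le\phi'\le2$, $\phi'$ is $(1/\ell)$-Lipschitz, and $|\phi|=O(T)$. The activation $\sigma(z)=h\phi(2z)$ is admissible.

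**Inputs.** Split the samples into consecutive thirds $I_1,I_2,I_3$, with indicator vectors $\mathbf1_g$. Let $P$ be the orthogonal projection onto the vectors that sum to zero on each third, and let $P_i$ be its columns. Work in $\mathbb R^3\oplus\mathbb R^n$, with basis $e_0,e_1,e_2$ for the first summand and the convention $e_3=0$. For $i\in I_g$, put

$$\hat x_i=e_0+\varepsilon e_g+\gamma P_i,\qquad x_i=\tfrac12\varsigma_g\hat x_i,\qquad(\varsigma_1,\varsigma_2,\varsigma_3)=(1,-1,\tfrac12).$$

The Gram matrix of the $\hat x_i$ is

$$Q=H+\varepsilon^2(\mathbf1_1\mathbf1_1^\top+\mathbf1_2\mathbf1_2^\top),\qquad H=\mathbf1\mathbf1^\top+\gamma^2P.$$

On the range of $P$, it acts as $\gamma^2I$. Now take a vector that is constant on each third, with sums $\Gamma_1,\Gamma_2,\Gamma_3$. Its squared norm is $3\|\Gamma\|^2/n$. Its quadratic form is $(\sum\Gamma_g)^2+\varepsilon^2(\Gamma_1^2+\Gamma_2^2)\ge\varepsilon^2\|\Gamma\|^2/4$. Hence

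$$\lambda_{\min}(Q)\ge\varepsilon^2n/12. \tag{8}$$

**Normalization.** Update (1) is unchanged when individual residuals are rescaled. Divide residual $i\in I_g$ by $h\varsigma_g$. Until the end of the proof, $r,J,G,\alpha$ refer to this rescaled problem. Write $z_{ji}=w_j\cdot\hat x_i$ and $\phi'_{ji}=\phi'(\varsigma_gz_{ji})$. Then

$$r_i=\frac1{\sqrt M}\sum_ja_j\frac{\phi(\varsigma_gz_{ji})}{\varsigma_g}+5Y(\mathbf1_1)_i,$$

and a step changes $w_j$ by $a_jM^{-1/2}\sum_i\alpha_i\phi'_{ji}\hat x_i$, summed over the batch.

With probability close to one, a random neuron has $\phi'_{ji}=1$ for all $i$. The rescaled NTK is therefore at least $Q/2$. In the original scale, (8) gives $\lambda_{\min}(K)\ge h^2\varepsilon^2n/96=\lambda$. Also, $K_{ii}/(h\varsigma_g)^2$ is close to one, so the hypothesis of Proposition 3 holds.

**Slow variables.** The kernel of $H$ is spanned by the two columns of

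$$N=\frac3n\,[\,\mathbf1_1-\mathbf1_3,\ \ \mathbf1_2-\mathbf1_3\,],\qquad\|N\|=3/\sqrt n.$$

Define

$$X=\frac{N^\top r}Y\in\mathbb R^2,\qquad A=\|X\|,\qquad\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

**Types of neurons.** Let $z_j^0$ be the initial value of $w_j\cdot e_0$. Call a number *safe* if its distance from $\pi+2\pi\mathbb Z$ is at least $\omega$. Neuron $j$ is:

- *linear* if $|z_j^0|\le T-2\ell$;
- a *driver of class 1* if $z_j^0\in[T+\ell,T+1]$ and $z_j^0/\eta$ is safe;
- a *driver of class 2* if $-z_j^0\in[T+\ell,T+1]$ and $z_j^0/\eta-5a_j-\pi$ is safe;
- *stray* otherwise.

Near its initial position, a driver of class $g$ sees the ripple on $I_g$, slope 2 on $I_{3-g}$, and slope 1 on $I_3$. Let $\xi_j$ be the mean of $z_{ji}/\eta$ over $I_g$. The driver's *spreads* are the differences $\zeta=(z_{ji}-z_{jl})/\eta$ with $i,l\in I_g$. Its *phase* is

$$\mu_j=\xi_j-a_jX_2\quad(g=1),\qquad\mu_j=\xi_j-a_jX_1-\pi\quad(g=2).$$

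We will never need to control the positions of stray neurons.

**Lemma 3 (Initialization).** *With probability at least $0.99$, each driver class has $\theta\varepsilon^2M(1+O(\omega))$ members and there are $O(\omega\theta\varepsilon^2M)$ strays. Moreover, initially*

$$\max_{j,i}|z_{ji}-z_j^0|\le20\gamma T,\qquad\|r\|=O^*(1),\qquad X=(5,0)+O(\varepsilon^{1/4}).$$

*Proof.* Beyond $T-2\ell$ the Gaussian density is $O(T\Psi(T))$, and $\Psi(T+1)\le e^{-T}\Psi(T)$. Thus the regions $T-2\ell<|z|<T+\ell$ and $|z|>T+1$ have probability $O(\omega\Psi(T))$. Unsafe values occupy an $\omega/\pi$ fraction of each period. By monotonicity of the density, they too have probability $O(\omega\Psi(T))$ in the tails. Chebyshev's inequality gives the counts, since $\theta\varepsilon^2M\ge\theta/\varepsilon$.

Each $z_{ji}-z_j^0$ is centered Gaussian with variance at most $2\gamma^2$. A union bound over $nM\le\kappa^5$ pairs gives the first estimate. The outputs have second moment $O(1)$, which gives the second.

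For the third, a neuron with all $|z_{ji}|\le T-\ell$ contributes $a_jM^{-1/2}\varepsilon(w_j\cdot e_1,w_j\cdot e_2)$ to $N^\top r$. The complementary event has probability $O(\varepsilon^2)$, and the contribution is then $O(T/\sqrt M)$. Independence of the signs gives

$$\mathbb E\|X-(5,0)\|^2=O^*(\varepsilon^2/Y^2)=O^*(\varepsilon).$$

Apply Markov's inequality. ∎

From now on we fix this event, and the argument is deterministic. Call an epoch *regular* if, at its start,

$$4\le A\le6,\qquad\|r\|\le\varepsilon^{-1/4},\qquad|\zeta|\le\theta,\qquad|z_{ji}-z_j^0|\le\ell/2 \tag{9}$$

for all driver spreads $\zeta$, all non-stray $j$ and all $i$. Epoch 0 is regular, since $20\gamma T/\eta\le20/(n^2T)$. The next three lemmas hold as long as all epochs so far are regular. Their constants do not depend on the elapsed time.

### C.2 Reduction to a Planar Rotation

**Lemma 4 (Formula for One Epoch).** *Each epoch is well defined. During it, $\|r\|=O^*(1)$, while $X$ and every $z_{ji}$ change by $O^*(\varepsilon^{3/2})$. There is $p_0=O^*(1)$ such that for $p\ge p_0$, the stacked coefficients of epoch $p$ satisfy*

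$$\alpha^{(p)}=2Y\big(Nv+O^*(\varepsilon^2)\big),\qquad v=\Omega X+O(1/k). \tag{10}$$

*Proof.* Only an $O(\varepsilon^2)$ fraction of the neurons are not linear. Hence $J(w)J(w')^\top=H+O(\varepsilon^2)$ entrywise, whenever the linear neurons have slope 1 at both $w$ and $w'$.

Let $B$ be the block lower triangular part of $H$, including the diagonal batch blocks. Let $r^{(p)}$ be the residual at the start of epoch $p$. Integrating the Jacobian along each step, as in [1], gives

$$r^{(p)}=-B_p\alpha^{(p)},\qquad r^{(p+1)}=r^{(p)}+H_p\alpha^{(p)}. \tag{11}$$

Here $B_p=B+O^*(\varepsilon^2)$ is block lower triangular, and $H_p=H+O^*(\varepsilon^2)$.

The matrix $B+B^\top-H$ is the block diagonal of $H$. Each diagonal batch block of $P$ is at least $(1-3/k)I$, so

$$B+B^\top-H\succeq\gamma^2I/2. \tag{12}$$

Thus every leading block submatrix of $B$ has an inverse of norm at most $4/\gamma^2$. This justifies (11) one batch at a time. The coefficients computed so far are $O^*(\varepsilon^{-1/4})$, so pre-activations have moved by $O^*(\varepsilon^{5/4})$. The linear neurons therefore still have slope 1.

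Write $\|\alpha\|_H^2=\alpha^\top H\alpha$. For $\beta=B^{-1}H\alpha$,

$$\|\alpha-\beta\|_H^2=\|\alpha\|_H^2-\beta^\top(B+B^\top-H)\beta.$$

The nonzero eigenvalues of $H$ are at least $\gamma^2$, and $\|B\|=O(n)$. Hence $\|\beta\|\ge c\gamma\|\alpha\|_H/n$. By (12), $I-B^{-1}H$ contracts this seminorm by a factor $1-2\chi$, where $1/\chi=O^*(1)$.

Next, $(3/n)^2\mathbf1_g^\top B\mathbf1_{g'}$ equals $1$ for $g>g'$, equals $0$ for $g<g'$, and equals $1/2+O(1/k)$ for $g=g'$. Therefore

$$N^\top BN=\tfrac12\Omega+O(1/k). \tag{13}$$

Set $v=-(2N^\top BN)^{-1}X=\Omega X+O(1/k)$. The component of $\alpha^{(p)}$ orthogonal to the range of $N$ has norm at most $\|\alpha^{(p)}\|_H/\gamma$. Multiplying the first identity in (11) by $N^\top$ thus gives

$$\alpha^{(p)}=2YNv+O^*(\|\alpha^{(p)}\|_H+\varepsilon^2Y). \tag{14}$$

By (11), $\alpha^{(p)}=(I-B^{-1}H+O^*(\varepsilon^2))\alpha^{(p-1)}$. With (14), this yields

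$$\|\alpha^{(p)}\|_H\le(1-\chi)\|\alpha^{(p-1)}\|_H+O^*(\varepsilon^2Y).$$

So $\|\alpha^{(p)}\|_H=O^*((1-\chi)^p+\varepsilon^2Y)$. Since $\log(1/(\varepsilon^2Y))=O^*(1)$, this proves (10). It also shows that the coefficients and residuals are always $O^*(1)$.

Finally, pre-activations move by $O^*(M^{-1/2})$ during an epoch. Since $N^\top H=0$, the change in $X$ is $O^*(\varepsilon^2/Y)=O^*(M^{-1/2})$ as well. ∎

Assign the slow time $\tau=2\varepsilon^2(p-p_0)$ to the start of epoch $p\ge p_0$, and interpolate linearly between epochs. Dots denote derivatives in $\tau$. Let $c_g$ be the mean of $\cos\xi_j$ over class $g$.

**Lemma 5 (Slow Dynamics).** *There is a symmetric $2\times2$ matrix $S(\tau)=I+O(\theta)$, with $\dot S=O(\omega\theta u)$, such that*

$$\dot X=S\Omega X+\theta u(c_1+c_2)\,(X_1,-X_2)^\top+O(\omega\theta u). \tag{15}$$

*For a driver of class $g$ and each of its spreads,*

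$$\dot\xi_j=a_j\big((\Omega X)_{3-g}+u(\Omega X)_g\cos\xi_j\big)+O(\theta u), \tag{16}$$

$$\dot\zeta=-\frac{3\gamma^2u}n\big(a_j(\Omega X)_g\sin\xi_j+O(\theta)\big)\zeta+O^*(\varepsilon^{3/2}). \tag{17}$$

*Proof.* Put $q_j=N^\top(\phi'_{ji})_{i\le n}\in\mathbb R^2$, evaluated at the start of the epoch. During the epoch, each $\phi'_{ji}$ changes by $O^*(\varepsilon^{3/2})$. We also have $Q_{il}=1+O(\gamma^2)$ and $\|\alpha^{(p)}\|_1=O(Y)$, and each column of $N$ has $\ell_1$ norm 2.

The change in $z_{ji}$ is $a_jM^{-1/2}\sum_lQ_{il}\phi'_{jl}\alpha_l$. By (10), every neuron satisfies

$$\dot z_{ji}=\eta\big(a_j\,q_j\cdot\Omega X+O(1/k)\big). \tag{18}$$

In particular, $\dot q_j=O(\eta/\ell)=O(u)$, even for strays. A driver of class $g$ has

$$(q_j)_{3-g}=1,\qquad(q_j)_g=u\cos\xi_j+O(\theta u). \tag{19}$$

Since $1/k=\omega\theta u$, equations (18) and (19) prove (16).

The change in $X$ over an epoch is

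$$\frac1{YM}\sum_j\sum_{i,l}N_{i\cdot}^\top\,\phi'_{ji}Q_{il}\phi'_{jl}\,\alpha_l,$$

where the slopes are evaluated or averaged at points visited in the epoch. For linear neurons, use the exact identity $N^\top Q=\varepsilon^2[\mathbf1_1,\mathbf1_2]^\top$. Together they contribute $2\varepsilon^2(v+O^*(\varepsilon^2))$. Every other neuron contributes $(2/M)(q_jq_j^\top v+O(\gamma^2))$. Hence

$$\dot X=\Big(I+\frac1{\varepsilon^2M}\sum_{j\text{ not linear}}q_jq_j^\top\Big)\Omega X+O(1/k).$$

Let class $g$ have $\theta_g\varepsilon^2M$ members, so that $\theta_g=\theta(1+O(\omega))$. Substituting (19) gives (15), with

$$S=I+\operatorname{diag}(\theta_2,\theta_1)+\frac1{\varepsilon^2M}\sum_{j\text{ stray}}q_jq_j^\top.$$

The bounds on $S$ follow from Lemma 3 and $\dot q_j=O(u)$.

For $i,l\in I_g$, the change in $z_{ji}-z_{jl}$ is exactly $a_j\gamma^2M^{-1/2}(\phi'_{ji}\alpha_i-\phi'_{jl}\alpha_l)$, with each slope evaluated when its sample is visited. Both coefficients equal $2Y(3v_g/n+O^*(\varepsilon^2))$. By the mean value theorem, the slopes differ by $-u(\sin\xi_j+O(\theta))\zeta+O^*(\varepsilon^{3/2})$. This proves (17). ∎

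### C.3 Averaging over One Turn

Let $\langle\cdot\rangle$ denote the mean over $\psi\in[0,2\pi]$. We use the Bessel functions

$$\mathcal J_1(A)=\langle\sin\psi\,\sin(A\sin\psi)\rangle,\qquad\mathcal J_2(A)=\langle\cos2\psi\,\cos(A\sin\psi)\rangle.$$

Their tabulated zeros [12] give

$$\mathcal J_1<0\text{ on }[3.9,7],\qquad\mathcal J_2>0\text{ on }(0,5.1],\qquad\mathcal J_2<0\text{ on }[5.2,8.4]. \tag{20}$$

Define the energy $E=X^\top S^{-1}X=A^2+O(\theta)$. Divide time into *turns* by $\tau_0=0$ and $\tau_{m+1}=\tau_m+2\pi/\sqrt{\det S(\tau_m)}$. Let $\bar c_g$ be the mean of $\cos\mu_j$ over class $g$.

**Lemma 6 (One Turn).** *With right sides evaluated at the start of a turn, the changes over that turn are*

$$\Delta\mu_j=2\pi u\big(A\mathcal J_1(A)\sin\mu_j+O(\theta)\big), \tag{21}$$

$$\Delta E=4\pi\theta u\big(A^2\mathcal J_2(A)(\bar c_1+\bar c_2)+O(\omega)\big), \tag{22}$$

$$\Delta\zeta=\frac{6\pi\gamma^2u}n\big(A\mathcal J_1(A)\cos\mu_j+O(\theta)\big)\zeta+O^*(\varepsilon^{3/2}). \tag{23}$$

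*Within a turn, $\mu_j$ and $E$ vary by $O(\theta)$, and $\zeta$ varies by $O(\gamma^2|\zeta|)+O^*(\varepsilon^{3/2})$.*

*Proof.* Put $S_m=S(\tau_m)$. Since $(S_m\Omega)^2=-(\det S_m)I$, solutions of $\dot X=S_m\Omega X$ have mean zero and period exactly one turn. By (15) and Gronwall's inequality, the true solution differs from such a solution by $O(\theta u)$. Therefore

$$\Delta X=O(\theta u),\qquad\int_{\tau_m}^{\tau_{m+1}}X\,d\tau=O(\theta u). \tag{24}$$

The turn has length $2\pi+O(\theta)$. During it, $X=A(\cos\vartheta,\sin\vartheta)+O(\theta)$, with $A$ frozen and $\dot\vartheta=1$. Equations (15) and (16) give $\dot\mu_j=O(\theta)$.

Put $\psi=a_j\vartheta$ for class 1 and $\psi=a_j(\vartheta+\pi/2)$ for class 2. Up to errors $O(\theta)$, and with the upper sign for class 1,

$$a_j(\Omega X)_g=\mp A\sin\psi,\qquad e^{\mathrm i\xi_j}=\pm e^{\mathrm i(\mu_j+A\sin\psi)},\qquad X_1^2-X_2^2=\pm A^2\cos2\psi.$$

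Expand the sine and cosine of $\mu_j+A\sin\psi$. For either class, the means over the turn are as follows, up to $O(\theta)$.

| Quantity | Mean |
|---|---|
| $a_j(\Omega X)_g\cos\xi_j$ | $A\mathcal J_1(A)\sin\mu_j$ |
| $(X_1^2-X_2^2)\cos\xi_j$ | $A^2\mathcal J_2(A)\cos\mu_j$ |
| $-a_j(\Omega X)_g\sin\xi_j$ | $A\mathcal J_1(A)\cos\mu_j$ |

The first row, (16) and (24) prove (21). Since $X^\top\Omega X=0$, Lemma 5 gives

$$\dot E=2\theta u(c_1+c_2)(X_1^2-X_2^2)+O(\omega\theta u),$$

so the second row proves (22). The third row and the linear equation (17) prove (23). The bounds within a turn follow from the same differential equations. ∎

### C.4 Formal Proof of Theorem 2

We show that, as long as the epochs are regular, (9) holds with room to spare. By Lemma 4, one further epoch cannot use up that room. Induction then shows that every epoch is regular.

Lemma 4 already gives the bound on $\|r\|$. It also shows that the first $p_0$ epochs change the other quantities by only $O^*(\varepsilon^{3/2})$.

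*The phases lock.* At $\tau=0$, each phase has a representative modulo $2\pi$ with $|\mu_j|\le\pi-\omega/2$. By (20), $A\mathcal J_1(A)\le-c$ on $[4,6]$.

When $0.1\le|\mu_j|\le\pi-\omega/2$, we have $|\sin\mu_j|\ge\omega/4$, which dominates the error $O(\omega^2)$ in (21). In this range, $|\mu_j|$ decreases by at least $cu|\sin\mu_j|$ per turn. It therefore reaches $0.1$ within

$$m_0=O\big(u^{-1}\log(1/\omega)\big)$$

turns. Each increment is $O(u)$, so $|\mu_j|\le0.2$ from then on.

*The amplitude is trapped.* Initially $E=25+O(\theta)$. By (22), it changes by $O(\theta\log(1/\omega))$ over the first $m_0$ turns. Afterwards, $\bar c_1+\bar c_2\ge1.9$.

By (20) and (22), for small $\omega$ a later turn increases $E$ if it starts with $E\in[19,21]$, and decreases $E$ if it starts with $E\in[30,32]$. The variation within any turn is $O(\theta)$. Hence $19\le E\le32$ throughout, and

$$4.3\le A\le5.7. \tag{25}$$

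*The spreads stay small.* At $\tau=0$, we have $|\zeta|\le40/(n^2T)+O^*(\varepsilon^{3/2})\le\theta/8$. The multipliers in (23) have product at most 2 over the first $m_0$ turns. Each later multiplier lies between $0$ and $1-c\gamma^2u/n$. The accumulated additive error is therefore $O^*(\varepsilon^{3/2})$, uniformly in time. Thus $|\zeta|\le\theta/2$.

*Linear neurons stay in place.* Every linear neuron has moved by $a_jV$, for one common vector $V=\sum_i\beta_i\hat x_i$. Since $|\phi|=O(T)$, all other neurons together contribute $O(T\varepsilon^2\sqrt M)$ to any output, wherever they are. The residual is $O^*(1)$, so

$$\hat x_i\cdot V=O^*(M^{-1/2}+\varepsilon^2)=O^*(\varepsilon^{3/2})\qquad\text{for all }i. \tag{26}$$

*Drivers stay in place.* For any coefficient vector $\beta$ with sums $\Gamma_g$ on the thirds, and for $i\in I_g$,

$$(Q\beta)_i=(\Gamma_1+\Gamma_2+\Gamma_3)+\varepsilon^2\Gamma_g1_{\{g\le2\}}+\gamma^2(P\beta)_i. \tag{27}$$

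Apply this to $V$ and average over each third. By (26), all three numbers $\varepsilon^2\Gamma_g$ and all entries of $\gamma^2P\beta$ are $O^*(\varepsilon^{3/2})$.

Consider a driver of class 1; class 2 is symmetric. Its displacement is $a_j\sum_i\beta_i'\hat x_i$, where $\beta'=2\beta$ on $I_2$ and $\beta'=\beta$ on $I_3$. Put $\Gamma'=\sum_i\beta_i'$. By (27), up to errors $O^*(\varepsilon^{3/2})$:

- $(Q\beta')_i=\Gamma'$ for every $i\notin I_1$;
- the mean of $Q\beta'$ over $I_1$ is $(1+\varepsilon^2)\Gamma'$.

This mean is $a_j\eta$ times the total change in $\xi_j$. That change is $O(1)$, by the bounds on $\mu_j$ and $X$. Hence $\Gamma'=O(\eta)$. Together with the bound on the spreads, this gives $|z_{ji}-z_j^0|=O(\eta)\le\ell/4$ for every $i$. The induction is complete.

*Conclusions.* At every step, the linear neurons contribute $(1-O(\varepsilon^2))Q$ to $G$. The others contribute a positive semidefinite matrix of norm $O(\theta\varepsilon^2n)$. By (8),

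$$(1-O(\theta))Q\preceq G\preceq(1+O(\theta))Q.$$

Undoing the rescaling proves the first conclusion.

By (25) and Lemma 4, $A\ge4$ at every step. The residual in the original scale therefore has norm at least

$$\frac h2\cdot\frac{4Y}{\|N\|}=\frac23hY\sqrt n\ \ge\ \frac15\cdot5hY\sqrt{n/3}=\frac{\|y\|}5.$$

This proves the second conclusion. ∎

## D Proofs for Section 3.2

**Proof of Proposition 3.** Let $g^2=\max_iK_{ii}$. With probability at least $0.999$, Lemma 1 holds and, by the scalar Chernoff bound, $K_{ii}/2\le G_{ii}(w^0)\le2K_{ii}$ for all $i$. Gradients change by at most $\sqrt\lambda/5$ on $\mathcal B$, so they all have norm $\Theta(g)$ there.

Use phases of $t_*=\lceil C'\kappa g^2\rceil$ steps, where $C'$ is a large constant. Let $D_q$ be the distance to $\mathcal Z$ at the start of phase $q$. Stop the process if $\sum_qD_q$ exceeds $1000D_0$. The width assumption makes $L\sqrt\kappa D_0$ as small as we wish.

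Before stopping, $m_t=O(L\|s_t\|/g)$. While (2) holds, Cauchy-Schwarz bounds the sum of $m_t$ in a phase by $O(L\sqrt{t_*}D_q/g)<1/2$. With (3), induction shows that (2) holds throughout the phase, starting from any of its steps. All iterates stay within $O(D_0)$ of $w^0$, well inside $\mathcal B$.

Put $\rho_t=\operatorname{dist}(w^t,\mathcal Z)\le2D_q$. Then $\rho_t\le2\|r(w^t)\|/\sqrt\lambda$. This is trivial if the right side exceeds $2D_q$, and follows from Lemma 1(c) otherwise. Uniform sampling gives

$$\mathbb E[\|s_t\|^2\mid w^t]\ge\frac{c\,\rho_t^2}{\kappa g^2}.$$

By (2), $D_{q+1}^2\le e\rho_t^2$ for every step of the phase, and $\sum\|s_t\|^2\le eD_q^2$. Conditionally on the start of the phase, $\mathbb ED_{q+1}^2\le D_q^2/4$ for large $C'$.

Thus the stopped process has $\mathbb E\sum_qD_q\le2D_0$. By Markov's inequality, with probability at least $0.998$ it never stops, and then $D_q\to0$. ∎

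**Damping and SGD.** In the normalization of Appendix C, the modified update replaces each diagonal batch block $H_{mm}$ of $B$ by

$$\beta_1H_{mm}+\beta_2(h\varsigma_g)^{-2}I.$$

For all parameters listed in Section 3.2, this block has norm $O(b)$. So $\|B\|=O(n)$ still holds, and $N^\top BN$ changes by $O(b/n)=O(1/k)$, which preserves (13).

Inequality (12) is immediate when $\beta_1\ge1$. For $(\beta_1,\beta_2)=(0,h^2b)$, it follows from $2bI-H_{mm}\succeq(b-\gamma^2)I$. The proof of Theorem 2 uses no other property of the diagonal blocks, so it applies unchanged. ∎
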